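# Finite Switching for Sweeping Processes over Non-Obtuse Polyhedra: An Exact Criterion and a Threshold of Five Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality conditions of Mordukhovich and Nguyen for polyhedral sweeping processes assume an optimal control of bounded variation, and their application to robotics searches among constant controls. We study when such regularity can be guaranteed in Mayer problems whose perturbation depends only on the control. For a non-obtuse polyhedron, all such problems with convex compact velocity sets have piecewise constant optimal controls if and only if each point of the polyhedron lies on at most three facets or only on mutually orthogonal ones. For a non-obtuse cone in $\mathbb R^n$ with this property, $n+7$ switches suffice. When the property fails, there is a problem with a scalar control, an affine perturbation and a linear cost in which every optimal control has infinite variation. If nonconvex velocity sets are allowed, the criterion, for an arbitrary polyhedron, is that no two facets meet. For robots on a line with a convex velocity set, eleven switches suffice for four robots, whereas five robots with individual targets may need infinitely many. With the nonsmooth perturbation of the Mordukhovich–Nguyen model, three robots with a common target may already need infinitely many.

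## 1. Introduction and Overview

Moreau's sweeping process [12] describes a point that is kept in a convex set by normal reactions. Its controlled versions serve as models of crowds and of groups of robots [3, 5, 10]. We consider the problem $(P)$ of minimizing $\varphi(x(T))$ subject to

$$
-\dot x(t)\in N(x(t);C)+g(u(t)),\quad u(t)\in U\ \text{ a.e. on }[0,T],\qquad x(0)=x_0\in C, \tag{1.1}
$$

where $C\subset\mathbb R^n$ is a convex polyhedron and $N(\cdot;C)$ is its normal cone. We call $V:=-g(U)$ the *velocity set*.

Extending [6], Mordukhovich and Nguyen [11] derived necessary optimality conditions for such problems with nonsmooth perturbations, which may also depend on the state. Two restrictions in their work concern the unknown solution and not the data. Their main theorem assumes that the optimal control has *bounded variation* [11, Section 5]. Their robot problem, like the one in [5], is solved among *constant* controls. One would like to remove these restrictions by proving that a regular optimal control always exists. This paper shows how far that is possible for (1.1).

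The maximum principles obtained by penalization [4, 8] admit measurable controls, but they do not bound the number of switches. For ordinary control systems, such bounds were proved by Sussmann [15], while Fuller [9] and Robbins [14] found infinitely many switches or junctions for chains of integrators. System (1.1) contains no such chain. If $V$ is convex and $C$ is merely a state constraint, every velocity can be replaced by its mean, so any need for switching comes from the reactions. We have found no earlier criterion for finite switching in (1.1).

Our main result concerns *non-obtuse* polyhedra, whose dihedral angles are at most $\pi/2$. They include the configuration sets of robots on a line and of pedestrians in a corridor. Brokate and Christof [2] showed that they are precisely the polyhedra for which the sweeping solution operator is directionally differentiable. The decisive condition turns out to be:

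> **(F)** Each point of $C$ lies either on at most three facets or only on mutually orthogonal facets.

We prove the following.

- If $C$ is non-obtuse, (F) holds and $V$ is convex, then every reachable point is reached with a bounded number of switches. For a cone the bound is $n+7$, independently of $V$, $x_0$ and $T$ (Theorems 5.1 and 6.2).
- If $C$ is non-obtuse and (F) fails, then even a scalar control with a linear cost can be forced to have infinite variation (Theorem 6.1).
- If $V$ is not required to be convex, then finite switching is guaranteed exactly when no two facets of $C$ meet (Theorem 6.3).

For robots on a line, infinite variation can thus be forced from five robots on with convex $V$, and from three robots on with the nonsmooth perturbation of [11]. The data of our examples satisfy all the other standing assumptions of [11], yet no global minimizer satisfies the bounded variation assumption.

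Section 2 fixes the setting, and Section 3 collects order properties of non-obtuse cones. Section 4 gives two ways of modifying discrete trajectories, which yield the bound on switches in Section 5. Section 6 contains the chattering construction and the two criteria. Section 7 treats the robot model.

## 2. Piecewise Constant Controls and Standing Assumptions

The following assumptions hold throughout.

**(H1)** The cost $\varphi\colon\mathbb R^n\to\mathbb R$ is continuous.

**(H2)** The set $U\subset\mathbb R^d$ is nonempty and compact, and $g\colon U\to\mathbb R^n$ is Lipschitz continuous.

**(H3)** The polyhedron $C=\{x\mid w_j(x):=\langle b_j,x\rangle+\beta_j\ge0,\ j=1,\dots,s\}$ has nonempty interior. The $b_j$ are unit vectors, and the inequalities define distinct facets.

Put $I(x):=\{j\mid w_j(x)=0\}$. For every bounded measurable $v$, the inclusion $\dot x\in v-N(x;C)$ has a unique solution from each point of $C$. Solutions $x,x'$ with inputs $v,v'$ and the same initial point satisfy

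$$
\|\dot x(t)\|\le\|v(t)\|\ \text{ a.e.},\qquad \|x(t)-x'(t)\|\le\int_0^t\|v-v'\|\,d\tau; \tag{2.1}
$$

see [1, Chapter III]. If the $b_j$ are linearly independent, then

$$
x(t)=x_0+\int_0^t v\,d\tau+\sum_j\Lambda_j(t)b_j. \tag{2.2}
$$

Here $\Lambda_j$ is Lipschitz and nondecreasing, vanishes at $0$, and is constant on every interval where $w_j(x(t))>0$.

**Definition 2.1 (pieces and switches).** A control has *at most $m$ pieces*, or *at most $m-1$ switches*, if it is constant on each interval of a partition of $[0,T]$ into at most $m$ intervals. It has *infinite variation* if it does not agree a.e. with any function of bounded variation.

A velocity with $m$ pieces and values in $V$ is generated by a control with $m$ pieces. By (2.1), the endpoints produced by such controls form a compact set for each $m$.

**Definition 2.2 (non-obtuse polyhedra).** Two distinct intersecting facets $i,j$ form an *acute pair* if $\langle b_i,b_j\rangle<0$. The polyhedron is *non-obtuse* if $\langle b_i,b_j\rangle\le0$ for all distinct intersecting facets $i,j$.

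It is classical that the normals active at a point $x$ of a non-obtuse polyhedron are linearly independent. Indeed, suppose that $\sum_{j\in I(x)}a_jb_j=0$. Then $p:=\sum a_j^+b_j=\sum a_j^-b_j$ satisfies $\|p\|^2\le0$. Pairing both sums with $x^\circ-x$, where $x^\circ$ is an interior point, gives $a=0$.

## 3. Preliminaries on Non-Obtuse Cones

In Sections 3–5, the set $V$ is convex and compact, and $C$ is the cone

$$
K=\{x\in\mathbb R^n\mid w_j(x)=\langle b_j,x\rangle\ge0,\ j=1,\dots,s\}.
$$

Its unit normals are linearly independent and satisfy $\langle b_i,b_j\rangle\le0$ for $i\ne j$. Let $B$ be the matrix with columns $b_j$, and put $G:=B^{\top}B$.

The projection onto $K$ is $\Pi z=z+B\lambda(z)$, where $\lambda(z)$ is the unique vector $\lambda$ with

$$
\lambda\ge0,\qquad z+B\lambda\in K,\qquad \lambda_j\,w_j(z+B\lambda)=0\ \text{ for all }j. \tag{3.1}
$$

Both $\Pi$ and $\lambda(\cdot)$ are Lipschitz continuous. Write $x\succeq z$ if $x-z\in B\mathbb R^s_+$. For a set $J$ of indices, let $P_J$ be the orthogonal projection onto $\{x\mid w_j(x)=0,\ j\in J\}$.

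The next two lemmas are essentially known. The first is a form of the least element property of Cottle and Veinott [7]. The second is familiar from sticky particle dynamics [13].

**Lemma 3.1 (comparison).** *If $x\in K$ and $x\succeq z$, then $x\succeq P_Jz$ for every $J$. In particular, $x\succeq\Pi z$, and $\Pi$ preserves the order $\succeq$.*

**Proof.** Write $x=z+B\mu$ with $\mu\ge0$, and $P_Jz=z+B\nu$ with $\nu$ supported in $J$. The vector $e:=(\nu-\mu)^+$ is supported in $J$, and $(G(\nu-\mu))_j=-w_j(x)\le0$ for $j\in J$. Since the off-diagonal entries of $G$ are nonpositive,

$$
0\ge e^{\top}G(\nu-\mu)\ge e^{\top}Ge .
$$

Thus $e=0$, which proves the first claim. Taking $J$ to be the support of $\lambda(z)$ gives $x\succeq\Pi z$. If $z'\succeq z$, apply this to $x=\Pi z'$. $\square$

For $p\in K$, $Y\in\mathbb R^n$ and $\theta\in[0,1]$, the point $(1-\theta)p+\theta\,\Pi(p+Y)$ lies in $K$. Lemma 3.1 therefore gives

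$$
\lambda(p+\theta Y)\le\theta\,\lambda(p+Y). \tag{3.2}
$$

**Lemma 3.2 (constant controls).** *The trajectory starting at $p\in K$ with constant input $v$ is $x(t)=\Pi(p+tv)$.*

**Proof.** The Lipschitz function $\Lambda(t):=\lambda(p+tv)$ vanishes at $0$ and is nondecreasing by (3.2). If $w_j(x(t))>0$, then $\Lambda_j$ vanishes near $t$. Hence $\dot x-v=B\dot\Lambda\in-N(x;K)$ a.e. $\square$

Piecewise constant controls thus correspond to *chains* of *steps*

$$
x_k=\Pi(x_{k-1}+Y_k)=x_{k-1}+Y_k+B\lambda^k,\qquad Y_k\in d_kV,\qquad k=1,\dots,m .
$$

Step $k$ has *duration* $d_k\ge0$ and *input* $Y_k$. It *pushes* the facets in $J_k:=\{j\mid\lambda^k_j>0\}$, and $J_k\subset I_k:=I(x_k)$.

By convexity of $V$, any nonnegative combination of inputs is admissible for the same combination of durations. In particular, (3.1) shows that

$$
\text{if }J_{k-1}\subset I_k,\text{ then steps }k-1\text{ and }k\text{ can be merged into one.} \tag{3.3}
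$$

## 4. Two Modifications of Discrete Trajectories

The first modification shortens a chain that alternates between two facets.

**Lemma 4.1 (exchange).** *Let $x_0,x_1,x_2,x_3$ be a chain with $w_1(x_0)=0$, $J_1=J_3=\{2\}$ and $J_2=\{1\}$. Suppose that*

$$
w_j(x_1)\le w_j(x_0)+w_j(x_2)\quad\text{for all }j\ge3. \tag{4.1}
$$

*Then $x_3$ is reached from $x_0$ by two steps of the same total duration.*

**Proof.** We have $w_1(x_0)=w_1(x_2)=0$ and $w_2(x_1)=w_2(x_3)=0$. Put

$$
S:=Y_1+Y_3,\qquad L:=\lambda^1_2+\lambda^3_2,\qquad Q:=w_2(x_0)+w_2(x_2),
$$

$$
E:=(x_1-x_0)+(x_3-x_2)=S+Lb_2 .
$$

For $\theta\in[0,1]$, define

$$
\kappa:=\min\{(1-\theta)L,\ \theta Q\}\ge0,\qquad z:=x_3-\theta E-\kappa b_2 .
$$

The number $w_1(z)$ depends continuously on $\theta$. It equals $w_1(x_3)\ge0$ at $\theta=0$ and $-w_1(x_1)\le0$ at $\theta=1$. Fix $\theta$ with $w_1(z)=0$.

We have $w_2(z)=\theta Q-\kappa\ge0$. For $j\ge3$, the inequality $\langle b_j,b_2\rangle\le0$ and (4.1) give

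$$
w_j(z)\ge(1-\theta)w_j(x_3)+\theta\big(w_j(x_0)+w_j(x_2)-w_j(x_1)\big)\ge0 .
$$

So $z\in K$. Moreover,

$$
z=x_0+\big[Y_2+(1-\theta)S\big]+\lambda^2_1b_1+\big((1-\theta)L-\kappa\big)b_2,
\qquad x_3=z+\theta S+(\theta L+\kappa)b_2 .
$$

By the definition of $\kappa$, either $(1-\theta)L-\kappa$ or $w_2(z)$ vanishes. Hence both identities satisfy (3.1). They describe steps of durations $d_2+(1-\theta)(d_1+d_3)$ and $\theta(d_1+d_3)$. $\square$

The second modification cancels one component of a small nonnegative perturbation by postponing part of an input.

**Lemma 4.2 (postponement).** *Let $p\in K$ and $q=\Pi(p+Y)=p+Y+B\lambda$, and let $\lambda_j>0$. For every sufficiently small $\delta\in\mathbb R^s_+$ there are $h\in[0,1]$ and $\delta'\in\mathbb R^s$, with $h+\|\delta'\|=O(\|\delta\|)$, such that*

$$
\Pi\big(p+B\delta+(1-h)Y\big)=q+B\delta'-hY,\qquad\delta'_j=0. \tag{4.2}
$$

*Moreover, $\delta'_i\ge\delta_i$ if $\lambda_i=0$, and $\delta'_i=\delta_i$ if $w_i(q)>0$.*

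**Proof.** For every $h$, the first identity in (4.2) holds with

$$
\delta'(h):=\delta+\lambda\big(p+B\delta+(1-h)Y\big)-\lambda .
$$

Since $\Pi$ preserves the order, $\delta'(0)\ge0$. By (3.2) and Lipschitz continuity, $\delta'_j(h)\le c\|\delta\|-h\lambda_j$ for a constant $c$. Thus $\delta'_j$ has a zero $h\le c\|\delta\|/\lambda_j$, and there $\|\delta'\|=O(\|\delta\|)$.

If $\lambda_i=0$, the formula gives $\delta'_i\ge\delta_i$. If $w_i(q)>0$, then facet $i$ is also inactive at the nearby point (4.2), so $\delta'_i=\delta_i$. $\square$

## 5. Exactness of Discrete Approximations

We now show that under (F) a fixed number of projection steps, with free durations, reproduces the whole reachable set. No passage to the limit is then needed to solve $(P)$.

**Theorem 5.1 (bound on the number of steps).** *Let $K$ and $V$ be as in Section 3. Every point reachable from $x_0\in K$ in time $T$ by a measurable control is the endpoint of a chain of total duration $T$ with at most*

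- *$s+1$ steps, if the normals are mutually orthogonal;*
- *$4$ steps, if $s=2$;*
- *$n+8$ steps, if $s=3$.*

**Proof.** We proceed in six steps.

**Step 1:** *Reduction to minimal chains.* Piecewise constant velocities are dense in $L^1$ among the measurable ones, and the endpoints of chains of bounded length form a compact set. By (2.1), it suffices to consider the endpoint of a finite chain.

Fix $x_0$, the endpoint and $T$, and let $m$ be the least possible number of steps. We may assume $m\ge2$. Every chain of length $m$ with these data has positive durations and, by (3.3), satisfies

$$
J_{k-1}\not\subset I_k,\qquad k=2,\dots,m. \tag{5.1}
$$

In particular, $J_k\neq\emptyset$ for $k<m$, and $|I_k|\le s-1$ for $k\ge2$.

**Step 2:** *Orthogonal normals.* A step acts on each coordinate $w_j$ by $w_j\mapsto(w_j+\langle b_j,Y\rangle)^+$. It acts on the orthogonal complement of the normals by translation.

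Suppose that $k<m$ and that every facet in $J_k$ is pushed again later. Replace steps $k$ and $k+1$ by one step with input $Y_k+Y_{k+1}$, and keep the later inputs. The coordinates $w_j$ with $j\notin J_k$ are unaffected. For $j\in J_k$, the new values of $w_j$ do not exceed the old ones. They therefore vanish at the end of the next step that pushed $j$, and agree with the old ones afterwards.

The endpoint is unchanged, which contradicts minimality. So each of the first $m-1$ steps is the last to push some facet, and $m\le s+1$.

**Step 3:** *Two facets.* Suppose that $s=2$ and $m\ge5$. By (5.1), after renumbering the facets, $J_2=J_4=\{2\}$, $J_3=\{1\}$ and $1\in J_1$. Lemma 4.1 applies to $x_1,\dots,x_4$, with (4.1) vacuous, and shortens the chain. Hence $m\le4$.

**Step 4:** *Three facets: an extremal chain.* Suppose that $s=3$ and $m\ge n+9$. Put $r:=n+2$. The chains of length $m$ with the given data form a compact set. Choose one that maximizes $d_1^2+\dots+d_r^2$.

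Call the node $x_k$ *absorbing* if it has the following property. For all sufficiently small $\delta\ge0$ with $x_k+B\delta\in K$, the point $x_m$ is reached from $x_k+B\delta$ by $m-k$ steps of total duration $d_{k+1}+\dots+d_m$. Since $\Pi$ is Lipschitz and preserves the order, every node preceding an absorbing node is absorbing.

We claim that

$$
\text{no node }x_k\text{ with }k\ge r\text{ is absorbing.} \tag{5.2}
$$

It suffices to treat $k=r$. Write $P_k:=P_{J_k}$, so that $x_k=P_k(x_{k-1}+Y_k)$. The $n+2$ vectors $(d_k,\,P_r\cdots P_kY_k)$, $k=1,\dots,r$, lie in $\mathbb R^{n+1}$. Hence there is $\sigma\neq0$ with

$$
\sum_{k=1}^r\sigma_kd_k=0,\qquad\sum_{k=1}^r\sigma_kP_r\cdots P_kY_k=0. \tag{5.3}
$$

For small $\varepsilon$ of either sign, start from $x'_0=\xi_0=x_0$ and define

$$
x'_k:=\Pi\big(x'_{k-1}+(1+\varepsilon\sigma_k)Y_k\big),\qquad
\xi_k:=P_k\big(\xi_{k-1}+(1+\varepsilon\sigma_k)Y_k\big),\qquad k\le r.
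$$

Lemma 3.1 gives $x'_k\succeq\xi_k$ by induction, and (5.3) gives $\xi_r=x_r$. Thus $x'_r=x_r+B\delta$ with $\delta\ge0$ and $\|\delta\|=O(|\varepsilon|)$. The total duration of the first $r$ steps is unchanged.

If $x_r$ were absorbing, both signs of $\varepsilon$ would produce chains of length $m$ with the given data. The mean of their two values of $d_1^2+\dots+d_r^2$ would exceed the maximum by $\varepsilon^2\sum\sigma_k^2d_k^2>0$. This proves (5.2).

**Step 5:** *Patterns that produce absorbing nodes.* By (3.1),

$$
\Pi(x_{k-1}+B\delta+Y_k)=x_k\quad\text{for every small }\delta\text{ supported in }J_k, \tag{5.4}
$$

whatever the signs of the components of $\delta$.

*(a) If $k\ge2$ and $|J_k|=2$, then $x_{k-2}$ is absorbing.* By (5.1), the index $j\notin J_k$ belongs to $J_{k-1}$. Apply Lemma 4.2 to step $k-1$ and this index. Starting from $x_{k-2}+B\delta$, the input $(1-h)Y_{k-1}$ leads to $x_{k-1}+B\delta'-hY_{k-1}$, with $\delta'$ small and supported in $J_k$. By (5.4), the input $hY_{k-1}+Y_k$ then leads to $x_k$.

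*(b) If $J_{k-2},J_{k-1},J_k$ are three different singletons, then $x_{k-3}$ is absorbing.* Let these sets be $\{1\},\{2\},\{3\}$, in this order, and start from $x_{k-3}+B\delta$. By Lemma 4.2, an input $(1-h)Y_{k-2}$ leads to

$$
x_{k-2}+B\delta'-hY_{k-2},\qquad\delta'\ge0,\quad\delta'_1=0 .
$$

Apply the lemma again, now to step $k-1$ and $\delta'$. An input $hY_{k-2}+(1-h')Y_{k-1}$ then leads to

$$
x_{k-1}+B\delta''-h'Y_{k-1},\qquad\delta''_2=0 .
$$

By (5.1) we have $w_1(x_{k-1})>0$, so also $\delta''_1=\delta'_1=0$. By (5.4), the input $h'Y_{k-1}+Y_k$ leads to $x_k$.

In both cases the number of steps and their total duration are preserved.

**Step 6:** *Conclusion for three facets.* By (5.1), (5.2) and (a), the sets $J_k$ with $r+2\le k\le m-1$ are singletons, and consecutive ones differ. By (5.2) and (b), they alternate between two facets. There are $m-n-4\ge5$ of these steps.

Let $x_k,\dots,x_{k+4}$ be the endpoints of five consecutive ones, and let $j$ be the remaining facet. If $w_j(x_{k+1})\le w_j(x_{k+2})$, then Lemma 4.1 applies to $x_k,\dots,x_{k+3}$. Otherwise it applies to $x_{k+1},\dots,x_{k+4}$. Either way the chain can be shortened, a contradiction. Hence $m\le n+8$. $\square$

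## 6. Chattering and Criteria for Finite Switching

The last step above works because a single remaining facet cannot violate (4.1) at two consecutive places. Two remaining facets can take turns in doing so, and this suggests the following construction. It does not require $C$ to be non-obtuse.

**Theorem 6.1 (forced chattering).** *Suppose that $\hat x\in C$ lies on at least four facets, that the normals active at $\hat x$ are linearly independent, and that two of these facets form an acute pair. Then there is a problem $(P)$ with $x_0=\hat x$, $U=[0,1]$, affine $g$ and linear $\varphi$ that has optimal controls, all of infinite variation.*

*For the same dynamics and a suitable cost $\frac12\|x-z\|^2$, the unique optimal control is*

$$
\bar u(t)=\begin{cases}1,&k\text{ even},\\0,&k\text{ odd},\end{cases}\qquad 2^{-k-1}T<t\le2^{-k}T,\quad k=0,1,2,\dots \tag{6.1}
$$

**Proof.** Assume $\hat x=0$. The perturbation constructed below does not depend on $T$. By (2.1), for small $T$ all trajectories stay in a region where $C$ agrees with the cone defined by the facets active at $0$. We work in this cone. Number its facets $1,\dots,s$ so that $\langle b_1,b_2\rangle=-\gamma\in(-1,0)$, and let $B$ be the matrix of their normals.

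**Step 1:** *The dynamics.* Put $H:=(B^{\top}B)^{-1}$ and $\rho_j:=M/\sqrt{H_{jj}}$ for $j=3,4$, where $M$ is large. Define $f_1,f_2$ in the range of $B$ by

$$
B^{\top}f_1=(1,0,\rho_3,0,1,\dots,1),\qquad B^{\top}f_2=(0,1,0,\rho_4,1,\dots,1).
$$

Then $f_1-f_2=B\xi$ with $\xi=H(1,-1,\rho_3,-\rho_4,0,\dots,0)^{\top}$. Since $H_{34}^2<H_{33}H_{44}$, for large $M$ we have

$$
\xi_3>0>\xi_4,\qquad\rho_3,\rho_4\ge1. \tag{6.2}
$$

Define

$$
-g(u):=u\,(2f_2-f_1-b_1)+(1-u)(2f_1-f_2-b_2).
$$

For any control, put $\alpha_1(t):=\int_0^tu\,d\tau$ and $\alpha_2(t):=t-\alpha_1(t)$. For $i=1,2$, put

$$
\omega_i(t):=2t-3\alpha_i(t),\qquad D_i(t):=\alpha_i(t)-\Lambda_i(t).
$$

Then $\omega_1+\omega_2=t$, and (2.2) becomes

$$
x=\omega_1f_1+\omega_2f_2-D_1b_1-D_2b_2+\sum_{j\ge3}\Lambda_jb_j. \tag{6.3}
$$

**Step 2:** *The trajectory of $\bar u$.* With $u=1$, the trajectory from the point $\tau f_1$ is, after a time $\sigma\in[0,\tau]$,

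$$
(\tau-\sigma)f_1+2\sigma f_2-\min\{\sigma,\tau-\sigma\}\,b_1 .
$$

Indeed, this point lies in the cone because $\rho_3,\rho_4\ge1$. The reaction is zero for $\sigma<\tau/2$. It equals $2b_1$ for $\sigma>\tau/2$, and then $w_1=0$.

So $u=1$ steers $\tau f_1$ to $2\tau f_2$ in time $\tau$. Symmetrically, $u=0$ steers $\tau f_2$ to $2\tau f_1$. Concatenating these arcs shows that (6.1) steers $0$ to $Tf_2$ in time $T$.

**Step 3:** *An estimate for all trajectories.* Put $\mu:=\sum_{j\ge3}\Lambda_j(T)$. The vector $a:=\rho_3^{-1}b_3-b_1$ is orthogonal to $f_1$ and $f_2$. At a time when $w_1(x)=0$ we have $\langle a,x\rangle\ge0$, so (6.3) gives

$$
\Big(1-\frac{\langle b_1,b_3\rangle}{\rho_3}\Big)D_1\ge\Big(\gamma+\frac{\langle b_2,b_3\rangle}{\rho_3}\Big)D_2-\|a\|\,\mu .
$$

The same argument applies to facets $2$ and $4$. Put $\vartheta:=(1+\gamma)/2<1$. For large $M$, which we now fix, there are constants $\vartheta_1,\vartheta_2\in(0,\vartheta]$ such that

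$$
w_i(x(\tau))=0\ \Longrightarrow\ D_i(\tau)\ge\vartheta_iD_{3-i}(\tau)-2\mu,\qquad i=1,2. \tag{6.4}
$$

Given $t$ and $i$, let $\tau$ be the last zero of $w_i(x(\cdot))$ in $[0,t]$. It exists because $x(0)=0$. Since $\Lambda_i$ is constant on $[\tau,t]$,

$$
D_i(t)=D_i(\tau)+\alpha_i(t)-\alpha_i(\tau)\ge D_i(\tau). \tag{6.5}
$$

Let $D_*\le0$ be the minimum of $D_1$ and $D_2$ on $[0,T]$. By (6.4) and (6.5), $D_*\ge\vartheta D_*-2\mu$. Therefore

$$
D_1(t),\,D_2(t)\ge-\frac{2\mu}{1-\vartheta}\quad\text{for all }t. \tag{6.6}
$$

**Step 4:** *The cost.* By (6.2), there are numbers $L_3,\dots,L_s>4/(1-\vartheta)$ with $\sum_{j\ge3}L_j\xi_j=\xi_1+\xi_2$. Choose $\ell$ with $B^{\top}\ell=(-1,-1,L_3,\dots,L_s)$, and put $\varphi(x):=\langle\ell,x\rangle$.

Then $\langle\ell,f_1\rangle=\langle\ell,f_2\rangle$. By (6.3) and (6.6),

$$
\varphi(x(T))-\varphi(Tf_2)=D_1(T)+D_2(T)+\sum_{j\ge3}L_j\Lambda_j(T)\ge0. \tag{6.7}
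$$

Equality holds exactly when $\mu=0$ and $D_1(T)=D_2(T)=0$. By Step 2, the control $\bar u$ is optimal.

**Step 5:** *The optimal controls.* Take any optimal control. Then $\mu=0$, and $D_1,D_2\ge0$ everywhere.

Suppose that $D_1(t)=D_2(t)=0$ for some $t>0$. Then $\omega_1(t),\omega_2(t)\ge0$ by (6.3), so $\alpha_1(t),\alpha_2(t)\ge t/3$. Fix $i$, and let $\tau$ be as in (6.5).

By (6.5), $D_i(\tau)=0$ and $\alpha_i$ is constant on $[\tau,t]$. By (6.4), also $D_{3-i}(\tau)=0$. Hence $\omega_i(\tau)=w_i(x(\tau))=0$. In summary,

$$
\tau=\tfrac32\alpha_i(t)>0,\qquad D_1(\tau)=D_2(\tau)=\omega_i(\tau)=0,\qquad\alpha_i\text{ is constant on }[\tau,t]. \tag{6.8}
$$

Apply (6.8) with $t=T$ and $i=1$, and call the resulting time $t_0$. Then $\alpha_2(t_0)=t_0/3$. A second application, with $i=2$, gives $\tau=t_0/2$ and $u=1$ a.e. on $(t_0/2,t_0)$. A third gives $u=0$ a.e. on $(t_0/4,t_0/2)$, and so on. Thus $u(t)=\bar u(tT/t_0)$ a.e. on $(0,t_0)$, and $u$ has infinite variation.

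Finally, let $z:=Tf_2-\ell$. Then

$$
\tfrac12\|x-z\|^2=\tfrac12\|x-Tf_2\|^2+\langle\ell,x-Tf_2\rangle+\tfrac12\|\ell\|^2 .
$$

By (6.7), a control is optimal for this cost exactly when $x(T)=Tf_2$. Such a control is also optimal for $\varphi$. Since $w_1(Tf_2)=0$, it has $t_0=T$, and so $u=\bar u$ a.e. $\square$

Together with Theorem 5.1, this gives the main result.

**Theorem 6.2 (criterion for convex velocity sets).** *For a non-obtuse polyhedron $C$, the following are equivalent.*

**(a)** *Condition (F) holds.*

**(b)** *For all $x_0$, $T$, $U$ and $g$ with convex $V$, there is $m$ such that every point reachable at time $T$ is reached by a control with at most $m$ pieces.*

**(c)** *Every problem $(P)$ with convex $V$ has a piecewise constant optimal control.*

**(d)** *Every problem $(P)$ with $U=[0,1]$, affine $g$ and linear $\varphi$ has an optimal control of bounded variation.*

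*If (F) holds and $C$ is a translated cone, one can take $m=n+8$ in (b).*

**Proof.** Assume (a), and put $v_*:=\max_{v\in V}\|v\|$. By (2.1), all trajectories lie in the compact set $X:=\{x\in C\mid\|x-x_0\|\le Tv_*\}$.

Each point of $X$ has an open neighborhood in which $C$ agrees with a translate of a cone covered by Theorem 5.1. By compactness, there is $\varepsilon>0$ such that every closed ball of radius $\varepsilon$ centered in $X$ lies in one of these neighborhoods.

Divide $[0,T]$ into finitely many intervals of length $\Delta$ with $\Delta v_*\le\varepsilon$. On each interval, all trajectories issuing from a given point of $X$ stay in one such neighborhood. There the sweeping processes over $C$ and over the translated cone coincide. Theorem 5.1 replaces the control on this interval by one with at most $n+8$ pieces and the same endpoint. This proves (b). If $C$ is a translated cone, no subdivision is needed.

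Under (b) the reachable set is compact, which gives (c). Clearly (c) implies (d).

If (F) fails, some point lies on at least four facets, two of which are not orthogonal. These two form an acute pair, and the active normals are linearly independent by Section 2. Theorem 6.1 shows that (d) fails. $\square$

A nonsmooth perturbation can make $V$ nonconvex even when $U$ is an interval. The admissible number of facets through a point then drops from three to one.

**Theorem 6.3 (criterion for general velocity sets).** *For an arbitrary polyhedron $C$ satisfying (H3), the following are equivalent.*

**(a)** *No two facets of $C$ meet.*

**(b)** *Every problem $(P)$ has a piecewise constant optimal control.*

**(c)** *Every solvable problem $(P)$ with $U=[-1,1]$, piecewise linear $g$ and linear $\varphi$ has an optimal control of bounded variation.*

**Proof.** Assume (a). Locally $C$ is a half-space or the whole space. There Theorem 5.1, applied to $\operatorname{co}V$, gives at most two steps.

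Write the input of such a step, of duration $d$, as $\sum_{i=0}^nd_iv_i$ with $v_i\in V$, $d_i\ge0$ and $\sum d_i=d$. Use the velocities $v_i$ one after another. In the half-space case, order them by decreasing $\langle b_1,v_i\rangle$. If one of the new steps pushes the facet, then it and all later ones end on the facet. By (3.1), the endpoint is therefore unchanged.

The localization and compactness argument of Theorem 6.2 now gives (b). Clearly (b) implies (c).

If (a) fails, then $C$ has a face of codimension two. A relative interior point $\hat x$ of this face lies on exactly two facets, say $1$ and $2$. Let $f_1,f_2\in\operatorname{span}\{b_1,b_2\}$ be the basis dual to $b_1,b_2$. For small $T$, take

$$
x_0:=\hat x+Tf_1,\qquad-g(u):=u^+(f_2-2f_1)+u^-(f_1-2f_2),\qquad\varphi(x):=\langle b_1+b_2,x\rangle .
$$

By (2.2),

$$
(w_1+w_2)(x(T))=\int_0^T(1-|u|)\,dt+\big(1+\langle b_1,b_2\rangle\big)\big(\Lambda_1(T)+\Lambda_2(T)\big)\ge0 .
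$$

The value $0$ is attained by using $u=1,-1,1,\dots$ for the times $T/2,T/4,T/8,\dots$. Hence every optimal control has $|u|=1$ a.e., produces no reactions, and ends with $w_1=w_2=0$.

If such a control had bounded variation, it would be constant near $T$. One of $w_1,w_2$ would then increase strictly to its final value $0$, which is impossible in $C$. So (c) fails. $\square$

## 7. Applications to Robotics

In the model of [11, Section 7], each robot is a disk of radius $R$ that moves in a fixed direction with speed $s_i|u^i|$. The control set $U$ is convex and compact. Suppose that the $n$ robots move along one line, as in the case study of [11]. In the coordinate along this line, the model is (1.1) with

$$
C=\{x\in\mathbb R^n\mid x^{j+1}-x^j\ge2R,\ j=1,\dots,n-1\},\qquad -g(u)=(s_1|u^1|,\dots,s_n|u^n|). \tag{7.1}
$$

The cost in [11] is $\frac12\|x\|^2$, corresponding to a common target. Individual targets correspond to $\frac12\|x-z\|^2$. We call $x^{j+1}-x^j-2R$ the $j$th *gap*.

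The set $C$ is a translated non-obtuse cone with $n-1$ facets, and consecutive facets form acute pairs. The velocity set is convex if, for instance, $U\subset\mathbb R^n_+$.

**Theorem 7.1 (thresholds for robots on a line).** *Consider (7.1) with convex compact $U$.*

**(i)** *Let $V$ be convex and $n=2$, $3$ or $4$. For every continuous cost there is an optimal control with at most $1$, $3$ or $11$ switches, respectively.*

**(ii)** *For every $n\ge5$ there is a problem with a segment $U\subset\mathbb R^n_+$ and individual targets whose unique optimal control has infinite variation.*

**(iii)** *Let $V$ be arbitrary. For $n=2$, every continuous cost admits a piecewise constant optimal control. For every $n\ge3$ there is a problem with a segment $U$ and the cost $\frac12\|x\|^2$ that has optimal controls, all of infinite variation.*

**Proof.** Assertion (i) and the case $n=2$ of (iii) follow from Theorems 5.1 and 6.3. For the examples we take $s_i=1$ and $T=3$. It suffices to treat the smallest $n$, since further robots can be placed far away with zero speed.

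For (ii), let $U$ be the segment with endpoints

$$
v_1=(3,3,0,3,5),\qquad v_2=(1,3,6,3,3).
$$

Let all gaps vanish at $x_0$, and put $z:=x_0+(7,7,7,10,13)$. Write the control as $uv_1+(1-u)v_2$ with $u\in[0,1]$, and define $\alpha_i,\omega_i$ as in Theorem 6.1. Let $\Lambda_j$ now denote the displacement that contact $j$ has imparted to each of its two robots.

Suppose that $x(3)=z$. Reactions preserve the sum of the coordinates, so $\alpha_1(3)=2$ and $\alpha_2(3)=1$. The outer robots then have free displacements $7$ and $13$, so $\Lambda_1=\Lambda_4=0$. The positions of robots $2$ and $4$ show that $D_1:=\alpha_1-\Lambda_2$ and $D_2:=\alpha_2-\Lambda_3$ vanish at $t=3$. At all times, the four gaps are

$$
\omega_1+D_1,\qquad\omega_1-2D_1+D_2,\qquad\omega_2-2D_2+D_1,\qquad\omega_2+D_2. \tag{7.2}
$$

Hence (6.4) holds with $\mu=0$ and $\vartheta_i=1/3$, the two middle gaps playing the roles of $w_1,w_2$. Steps 3 and 5 of the proof of Theorem 6.1 give $u=\bar u$ a.e.

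Conversely, use $\bar u$ and put $D_1=D_2=\Lambda_1=\Lambda_4=0$ at the times $3\cdot2^{-k}$. By (7.2), each interval between two such times satisfies (3.1). Lemma 3.2 then shows that $\bar u$ reaches $z$, so it is the unique optimal control.

For (iii), let $U$ be the segment from $(3,-1,2)$ to $(2,3,1)$. The point of $C$ of least norm is $x_*=(-2R,0,2R)$. Take $x_0:=x_*-(8,5,5)$, whose gaps are $(3,0)$.

The sum of the three speeds is at most $6$, with equality only at the endpoints of $U$. Reaching $x_*$ at time $3$ therefore requires these two controls a.e. Without reactions, they change the gaps at the rates $(-2,1)$ and $(1,-2)$. The sum of the gaps is then $3-t+\Lambda_1+\Lambda_2$, so no reaction is allowed.

Alternating the two controls for the times $3/2,3/4,\dots$ does reach $x_*$. As in Theorem 6.3, no control that is constant near $t=3$ can do so. Hence all optimal controls have infinite variation. $\square$

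Individual targets are needed in (ii). Suppose that $V$ is convex and the cost is $\frac12\|x\|^2$. By Lemmas 3.1 and 3.2, any endpoint has the form $p+B\delta$ with $\delta\ge0$, where $p$ is the endpoint for the mean velocity. Since $\langle p,b_j\rangle\ge0$, we get $\|p+B\delta\|\ge\|p\|$, so a constant control is optimal. The example in (iii) is therefore an effect of the nonsmooth perturbation introduced in [11].

Two questions remain open. We do not know the best constants in Theorem 5.1. For convex velocity sets and polyhedra with obtuse angles, Theorem 6.1 gives a sufficient condition for chattering, but we do not have a complete criterion.

## References

1. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
2. M. Brokate and C. Christof, Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets, arXiv:2503.17740.
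3. T. H. Cao and B. S. Mordukhovich, Optimality conditions for a controlled sweeping process with applications to the crowd motion model, *Discrete Contin. Dyn. Syst. Ser. B* 22 (2017), 267–306.
4. S. Chamoun and V. Zeidan, Optimal control for coupled sweeping processes under minimal assumptions, arXiv:2409.07722.
5. G. Colombo, B. S. Mordukhovich and D. Nguyen, Optimal control of sweeping processes in robotics and traffic flow models, *J. Optim. Theory Appl.* 182 (2019), 439–472.
6. G. Colombo, B. S. Mordukhovich and D. Nguyen, Optimization of a perturbed sweeping process by constrained discontinuous controls, *SIAM J. Control Optim.* 58 (2020), 2678–2709.
7. R. W. Cottle and A. F. Veinott, Polyhedral sets having a least element, *Math. Programming* 3 (1972), 238–249.
8. M. d. R. de Pinho, M. M. A. Ferreira and G. Smirnov, A maximum principle for optimal control problems involving sweeping processes with a nonsmooth set, arXiv:2301.13620.
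9. A. T. Fuller, Relay control systems optimized for various performance criteria, *Proceedings of the First IFAC Congress*, Moscow, 1960.
10. R. Hedjar and M. Bounkhel, Real-time obstacle avoidance for a swarm of autonomous mobile robots, *Int. J. Adv. Robot. Syst.* 11 (2014).
11. B. S. Mordukhovich and D. Nguyen, Discrete approximations and optimal control of nonsmooth perturbed sweeping processes, arXiv:2004.13884.
12. J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, *J. Differential Equations* 26 (1977), 347–374.
13. L. Natile and G. Savaré, A Wasserstein approach to the one-dimensional sticky particle system, *SIAM J. Math. Anal.* 41 (2009), 1340–1365.
14. H. Robbins, Junction phenomena for optimal control with state-variable inequality constraints of third order, *J. Optim. Theory Appl.* 31 (1980), 85–99.
15. H. J. Sussmann, A bang-bang theorem with bounds on the number of switchings, *SIAM J. Control Optim.* 17 (1979), 629–651.
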